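# One Adaptive Law Asymptotically Decouples Every Linear Plant That a Stabilizing Linear Controller Can Decouple

Claude

*Autonomous unpublished manuscript*

**Abstract**—Adaptive platooning protocols decouple the spacing error from the predecessor by tuning a powertrain time constant inside a known model. We show that no model is needed for finite-dimensional linear time-invariant (LTI) plants whose regulated output is measured. We give one adaptive output-feedback law that works whenever some LTI controller stabilizes the plant and decouples it from the disturbance. For every bounded disturbance, and with noise-free measurements, the law keeps all signals bounded and drives the regulated output to zero. The parameters and order of the plant are unknown, and neither excitation nor minimum phase is assumed. The same law rejects sinusoids of unknown number and frequencies whenever a stabilizing LTI controller can. It adapts a single scalar, which moves the gains of a filter bank along a space-filling curve. With a dead zone, the asymptotic error is at most proportional to a known bound on the sensor noise. A second design, which uses exact tests on an information matrix, gives exponential convergence in the noise-free case. These are solvability results, and the transients can be large.

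**Index Terms**—Disturbance decoupling, universal adaptive control, composite adaptive control, output regulation, longitudinal platooning.

## I. Introduction

In a platoon, each vehicle should keep its desired distance whatever its predecessor does. This is a disturbance decoupling problem, and under a time headway policy its solution also gives string stability [2]. For known LTI plants, decoupling by measurement feedback with internal stability has long been understood [3].

Decoupling is fragile, however. It requires a transfer function to vanish identically, which an arbitrarily small model error can destroy. Adaptation is the natural remedy. This raises a basic question: among the plants that can be decoupled when the model is known, which can be decoupled when it is not?

### A. Related work on adaptive disturbance decoupling

Adaptive decoupling has been achieved for vehicles whose powertrain is a first-order lag with unknown time constant [4], [5]. Our starting point is the work of Wen, Baldi, Wang, Yu and Liu [1]. They observe that this constant enters the input matrix, and estimate it correctly under finite excitation using stable filters and an information matrix. They name output feedback as a direction for further work. They also report that the spacing errors only come close to zero when the vehicle dynamics are richer than the design model.

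Beyond platooning, classical model reference designs need structural knowledge, such as minimum phase and the relative degree [6]. Sinusoids of unknown frequencies can be rejected for minimum-phase plants [7]. The subspaces of geometric control can be computed from sufficiently informative offline data [8].

### B. Related work on adaptive control with minimal prior knowledge

Mårtensson proved that the order of a stabilizing controller is enough information for adaptive stabilization [9]. Miller and Davison stabilized all stabilizable and detectable plants by switching [10], and treated tracking for known classes of exogenous signals [11]. These schemes search a dense set of controllers. They succeed because stability is an open property, and decoupling is not one. Set-membership estimation [12], dead zones [13] and dense parameter searches [14] provide guarantees up to a prescribed tolerance.

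We borrow several ideas:

- The monotone, ever slower search is from [9], and the dead zone is as in [13].
- Tyukin et al. [15] showed that a slow monotone variable driven by a contracting system can be trapped.
- Space-filling curves are used in global optimization [16].
- Testing inactive controllers on recorded data is the principle of unfalsified control [17].
- Bounding the number of updates by a dimension count appears in [18].

### C. Contribution of this study

We consider finite-dimensional LTI plants with bounded disturbances and a measured regulated output.

1. One explicit adaptive law achieves asymptotic decoupling, in the absence of noise, on every such plant that a stabilizing LTI controller can decouple (Theorem 1). It also solves output regulation with both the plant and the frequencies unknown, whenever a stabilizing LTI regulator exists. To our knowledge, neither was known without structural assumptions on the plant.
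2. With a dead zone, the law keeps all signals bounded under any bounded sensor noise. When the noise does not exceed the dead-zone parameter, the asymptotic error is at most proportional to that parameter (Theorem 1).
3. In the absence of noise, a composite design switches finitely many times and gives exponential convergence, again without excitation (Theorem 2).
4. Searches that settle on a smooth curve of gains, or in a countable set, fail on almost every member of a simple family of plants (Proposition 1).

Section II states the problem and Section III solves it. Section IV returns to platoons, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_\infty$ is the supremum over time, and $r_+=\max\{r,0\}$. The zero-state response of a transfer matrix $T$ to a signal $f$ is $T[f]$. Solutions are in the sense of Carathéodory.

## II. Control Problem Statement

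Consider the plant

$$
\dot x=Ax+Bu+Gd,\qquad y=Cx+Dd+w,\qquad z=H(Cx+Dd). \tag{1}
$$

Here $u\in\mathbb R^m$ is the input and $y\in\mathbb R^p$ is the measurement. The disturbance $d$ and the sensor noise $w$ are measurable and bounded. The matrix $H$ selects the components to be regulated, so $z=Hy$ when $w=0$. Through $D$, some components of $d$ may be measured.

The designer knows only $m$, $p$ and $H$. The other matrices, the dimension of $x$ and the size of $d$ are unknown.

### A. Solvability with a Known Model

**Definition 1.** An LTI controller

$$
\dot x_c=A_cx_c+B_cy,\qquad u=C_cx_c+D_cy \tag{2}
$$

is *stabilizing* if the state matrix of (1)–(2) is Hurwitz. Its *ideal response* $z^*$ is the output $z$ of (1)–(2) for the given $d$ and $x(0)$, with $w=0$ and $x_c(0)=0$.

**Assumption 1.** Some stabilizing controller has an exponentially decaying ideal response.

The composite design uses a slightly stronger condition.

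**Assumption 2.** Some stabilizing controller has an ideal response that is a finite linear combination of decaying modes $t^ae^{bt}$, with $a$ a nonnegative integer and $\operatorname{Re}b<0$.

Only the existence of such a controller is assumed. Its order is unknown.

**Remark 1.** Both assumptions hold in each of the following cases.

1. *Disturbance decoupling.* Some stabilizing controller makes the transfer matrix from $d$ to $z$ zero. Then $z^*$ is a free response of the closed loop, for every bounded $d$.
2. *Output regulation.* The signal $d$ is a finite sum of constants and sinusoids, $(A,B)$ is stabilizable, $(C,A)$ is detectable, and
$$\begin{bmatrix}A-\mathrm i\varpi I&B\\HC&0\end{bmatrix}$$
has full row rank at every frequency $\varpi$ of $d$. Then a stabilizing controller with an internal model gives $z^*\to0$ [19].

### B. Control Problem

**Control Problem:** Design one causal controller, depending only on $m$, $p$ and $H$, with the following property. Whenever Assumption 1 holds and $w=0$, the signals $x$ and $u$ are bounded and $\lim_{t\to\infty}z(t)=0$. No excitation condition and no derivative of $y$ may be used. ⋄

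**Remark 2 (Correct estimation is impossible in this class).** Let $y=x$ and $G\neq0$. Replace $(A,B)$ by $(A+GL_1,B+GL_2)$ and $d$ by $d-L_1x-L_2u$. The trajectory is unchanged, and the new disturbance is bounded if $x$ and $u$ are. For small $L_1,L_2$, a controller that stabilizes and decouples the first plant does the same for the second.

Hence no scheme that keeps the signals bounded can estimate $A$ or $B$ correctly for all bounded disturbances. The problem cannot be solved by first identifying the plant.

## III. Universal Adaptive Decoupling

### A. Filtered Parametrization

Let $\zeta=(u,y)$ and $F(s)=1/(s+1)$. Introduce the filters $\xi_\ell=F^\ell[\zeta]$, that is,

$$
\dot\xi_\ell=-\xi_\ell+\xi_{\ell-1},\qquad \xi_\ell(0)=0\quad(\ell\ge1),\qquad \xi_0=\zeta. \tag{3}
$$

The regressor of level $n$ is $\phi_n=(y,\xi_1,\dots,\xi_n)$. The gain $K$ in a controller $u=K\phi_n$ has $N_n=m(p+n(m+p))$ entries. Let $\mathcal K_n$ be the cube of gains whose entries lie in $[-n,n]$. Gains of different levels are compared by padding with zeros.

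The next lemma is a form of the classical nonminimal parametrization [6]. Its estimates hold whatever input is applied.

**Lemma 1.** *Fix a stabilizing controller. For every sufficiently large $n$ there are $K^*\in\mathcal K_n$, $\lambda\in(0,1]$ and $c\ge1$ with the following property. For any locally integrable input $u$, set*

$$
\tilde u=u-K^*\phi_n,\qquad \dot\mu=-\lambda\mu+\|\tilde u\|,\qquad \mu(0)=1. \tag{4}
$$

*Then*

$$
\|\phi_n\|\le c(1+\mu), \tag{5}
$$

$$
z=z^*+T_1[\tilde u]+T_2[w], \tag{6}
$$

*where $T_1,T_2$ are stable, strictly proper rational matrices independent of $n$. If $z^*$ decays exponentially, then $\lambda$ and $c$ can be chosen so that also*

$$
\|Hy\|\le c(\|w\|_\infty+\mu). \tag{7}
$$

*The constants depend on $d$ and $w$ only through upper bounds on these signals and, for (7), through the exponential bound on $z^*$.*

*Proof.* Removing the unobservable part of (2) preserves stability and $z^*$, so let $(C_c,A_c)$ be observable. Choose $J$ such that $U=A_c-JC_c+I$ is nilpotent, and take $n$ at least the order of the controller. Define

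$$
B_o\zeta=Ju+(B_c-JD_c)y,\qquad \hat x_c=\sum_{\ell=1}^nU^{\ell-1}B_o\xi_\ell .
$$

Since $U^n=0$, (3) gives $\dot{\hat x}_c=(U-I)\hat x_c+B_o\zeta$.

Define $K^*$ by $K^*\phi_n=C_c\hat x_c+D_cy$. Increasing $n$ only pads $K^*$ with zeros, so $K^*\in\mathcal K_n$ for large $n$. Substitution gives

$$
\dot{\hat x}_c=A_c\hat x_c+B_cy+J\tilde u,\qquad u=C_c\hat x_c+D_cy+\tilde u .
$$

Thus $(x,\hat x_c)$ obeys the closed loop (1)–(2) with the additional input $\tilde u$, and $\hat x_c(0)=0$. Superposition gives (6).

Appending the filters (3) yields a block triangular Hurwitz system with state $(x,\hat x_c,\xi_1,\dots,\xi_n)$ and inputs $\tilde u,d,w$. Take $\lambda$ below its stability margin and, for (7), below the decay rate of $z^*$. Since

$$
\mu(t)=e^{-\lambda t}+\int_0^te^{-\lambda(t-s)}\|\tilde u(s)\|\,ds,
$$

variation of constants gives (5) and (7). ∎

### B. Space-Filling Design

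For each $N$ there is a surjection from $[0,1]$ onto $[0,1]^N$ that is Hölder continuous with exponent $1/N$ [20]. Rescale it, and concatenate it with a constant piece and two segments. This gives a surjection $\Gamma_n:[0,1]\to\mathcal K_n$ that vanishes on $[0,\tfrac12]\cup\{1\}$ and satisfies

$$
\|\Gamma_n(r)-\Gamma_n(r')\|\le L_n|r-r'|^{1/N_n}. \tag{8}
$$

Let $(n_j)_{j\ge1}=1,1,2,1,2,3,\dots$, so that every level occurs infinitely often. Let $\omega(r)=e^{-1/r}$ for $r>0$, and $\omega(r)=0$ for $r\le0$.

The proposed controller is

$$
u=K\phi_{n_j},\qquad K=\Gamma_{n_j}(\sigma-j),\qquad j=\lfloor\sigma\rfloor,\qquad \sigma=\sqrt{\ln k}, \tag{9}
$$

with the scalar adaptive law

$$
\dot k=(\|\zeta\|-k)_++\omega\big(\|Hy\|-\varepsilon\sigma\big),\qquad k(0)=\exp(1). \tag{10}
$$

Here $\varepsilon\ge0$ is a dead-zone parameter. We call the time during which $\sigma\in[j,j+1)$ *pass $j$*.

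The right-hand side is continuous in the state and locally involves finitely many filters, so solutions exist. We do not need them to be unique.

The first term in (10) moves the search on when the signals are large, and the second when the error persists. Because the curve fills the cube, it passes exactly through $K^*$. At a parameter distance $g$ before that point, the gain error is $O(g^{1/N_n})$. Once transients have died out, the search speed is therefore $O(g)$, which is too slow to reach the point in finite time. The proof makes this precise.

**Theorem 1.** *Consider (1), (3), (9) and (10), with any $x(0)$ and any bounded $d$. In each of the cases below, every maximal solution exists on $[0,\infty)$, the signals $x,u,k,\xi_\ell$ are bounded, finitely many filters are ever used, and $K$ converges.*

1. *Assumption 1 holds, $w=0$ and $\varepsilon=0$. In this case $\lim_{t\to\infty}z(t)=0$.*
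2. *Assumption 1 holds and $\|w\|_\infty\le\varepsilon\le1$. In this case*
$$
\limsup_{t\to\infty}\|z(t)\|\le\Lambda\varepsilon, \tag{11}
$$
*where $\Lambda$ may depend on the plant, $x(0)$ and $d$, but not on $\varepsilon$ or $w$.*
3. *The plant admits a stabilizing controller, $w$ is bounded and $\varepsilon>0$.*

*Proof.* In all three cases, Lemma 1 provides $n,K^*,\lambda,c$ such that (5) holds and

$$
\|Hy\|\le c(\varepsilon+\mu). \tag{12}
$$

In cases 1 and 2 this follows from (7), with constants independent of $\varepsilon$ and $w$. In case 3 it follows from (5) after dividing $c$ by $\min\{\varepsilon,1\}$. Write $N=N_n$, $L=L_n$ and $\kappa=1+n\sqrt N$.

*Step 1: bounds in terms of $k$.* By (10), $k$ is nondecreasing and $\|\zeta\|\le k+\dot k$ almost everywhere. Hence, for any integrable kernel $f$ with $0\le f\le1$,

$$
\int_0^tf(t-s)\|\zeta(s)\|\,ds\le\Big(1+\int_0^\infty f\Big)k(t). \tag{13}
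$$

The kernel of $F^\ell$ takes values in $[0,1]$ and has integral one. Thus $\|\xi_\ell\|\le2k$ for all $\ell$, and

$$
\|\tilde u\|\le(1+\kappa)\|\zeta\|+2n\kappa k .
$$

Applying (13) with $f(t)=e^{-\lambda t}$ gives, at all times,

$$
\mu\le c_1k,\qquad c_1=1+2(1+\kappa+n\kappa)/\lambda . \tag{14}
$$

Moreover, whenever $u=K\phi_n$ with $\|K\|\le\kappa$, (5) gives

$$
\|\zeta\|\le c_2(1+\mu),\qquad c_2=(1+\kappa)c . \tag{15}
$$

*Step 2: choice of a pass.* Pick $r^*\in[\tfrac12,1)$ with $\Gamma_n(r^*)=K^*$. Pick $g_0\in(0,\tfrac12]$ with $cLg_0^{1/N}\le\lambda/2$. Set

$$
c_3=\frac{2c_1(c_2+1)}{\lambda},\qquad M=1+\max\Big\{2\Big(\frac2{g_0}\Big)^{1/N},\ \frac{4cL}{\lambda}\Big\}.
$$

Fix an index $j$ with $n_j=n$ and

$$
j\ge\max\Big\{3c_2,\ \frac{c_3}{g_0},\ \frac{4N!\,(cM)^N}{\lambda}\Big\}. \tag{16}
$$

We claim that the nonincreasing function $g(t)=j+r^*-\sigma(t)$ never vanishes.

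Suppose that it first vanishes at $t_2$. Since $g(0)>g_0$, there is a first time $t_0<t_2$ with $g(t_0)=g_0$. Put $k_0=k(t_0)$, so that $k_0\ge e^{j^2}\ge3c_2$.

The interval $[t_0,t_2]$ lies in pass $j$. There $\tilde u=(K-K^*)\phi_n$, and $\|K-K^*\|\le Lg^{1/N}$ by (8). From (4) and (5),

$$
\dot\mu\le-\frac\lambda2\mu+cLg^{1/N}\le-\frac\lambda2(\mu-1). \tag{17}
$$

*Step 3: the transient dies out before $t_2$.* By (14), (15) and (17), on $[t_0,t_2]$,

$$
\mu\le1+c_1k_0e^{-\lambda(t-t_0)/2},\qquad (\|\zeta\|-k)_+\le c_1c_2k_0e^{-\lambda(t-t_0)/2}. \tag{18}
$$

Let $t_1=t_0+(2/\lambda)\ln(c_1k_0)$. Since $\omega\le1$, for $t_0\le t\le\min\{t_1,t_2\}$ we have

$$
k(t)-k_0\le\frac{2c_1c_2k_0}{\lambda}+\frac2\lambda\ln(c_1k_0)\le c_3k_0 .
$$

Consequently,

$$
\sigma(t)-\sigma(t_0)=\frac{\ln(k(t)/k_0)}{\sigma(t)+\sigma(t_0)}\le\frac{c_3}{2j}\le\frac{g_0}2 .
$$

Thus $t_1<t_2$ and $g(t_1)\ge g_0/2$. On $[t_1,t_2]$, (18) gives $\mu\le2$, so $\|\zeta\|\le3c_2\le k$. The first term of (10) is therefore zero on this interval.

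*Step 4: the search is trapped.* On $[t_1,t_2)$ we have $\sigma\ge j\ge c$, so (12) gives $\|Hy\|-\varepsilon\sigma\le c\mu$. The function $\omega$ is nondecreasing, and $\omega(r)\le N!\,r^N$ for $r\ge0$. With $\rho=\mu g^{-1/N}$, it follows that

$$
-\frac{\dot g}{g}=\frac{\dot k}{2k\sigma g}\le\frac{N!\,(c\rho)^N}{j}. \tag{19}
$$

Step 3 gives $\rho(t_1)\le M-1$. As long as $\rho\le M$, (16) and (19) give $-\dot g/g\le\lambda/4$. Together with (17), this yields

$$
\dot\rho=\dot\mu\,g^{-1/N}-\frac{\rho}{N}\,\frac{\dot g}{g}\le-\frac\lambda4\rho+cL .
$$

Hence $\rho\le\max\{\rho(t_1),4cL/\lambda\}\le M-1$, and $\rho$ never reaches $M$. Therefore

$$
g(t)\ge g(t_1)e^{-\lambda(t-t_1)/4}\qquad\text{on }[t_1,t_2),
$$

which contradicts $g(t_2)=0$. This proves the claim, and so $\sigma<\bar\sigma:=j+1$ at all times.

*Step 5: conclusion.* Since $k$ is bounded, finitely many passes occur and $K$ is bounded. Step 1 bounds $\mu$ and all $\xi_\ell$. Then (5) bounds $y$, and (9) bounds $u$. So $\tilde u$ is bounded, and the Hurwitz system in the proof of Lemma 1 shows that $x$ is bounded. The solution is thus global. The monotone variable $k$ converges, and so does $K$ by continuity.

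It remains to prove (11), of which case 1 is the instance $\varepsilon=0$. Take $\Lambda=\bar\sigma+1$. By (6), $z-z^*$ has a bounded derivative, and $z^*\to0$.

If (11) failed, there would be $\eta>0$ and infinitely many disjoint intervals of equal length on which $\|z\|\ge\Lambda\varepsilon+\eta$. On these intervals $\|Hy\|-\varepsilon\sigma\ge\eta$, so $\dot k\ge\omega(\eta)>0$. This contradicts the boundedness of $k$. ∎

**Remark 3.** The filter bank is countable only because the order is unknown. If the controller in Assumption 1 is known to have order at most $n_0$, use $\phi_{n_0}$ in every pass and enlarge only the cube. The proof is unchanged, and the controller is an autonomous differential equation with $n_0(m+p)+1$ states.

### C. Composite Design

Theorem 1 gives no convergence rate. For $w=0$, exponential convergence can be obtained from an information matrix of filtered signals, the tool used in [1]. Here the matrix need not become invertible. We use only that its rank can increase finitely many times.

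A *candidate* of level $n$ consists of a gain $K$, scalars $\alpha_\ell$, matrices $W_\ell$ and vectors $\beta_\ell$, for $\ell=1,\dots,n$, such that

$$
\pi(s)=(s+1)^n+\sum_{\ell=1}^n\alpha_\ell(s+1)^{n-\ell}
$$

is Hurwitz. Its residual is

$$
z+\sum_{\ell=1}^n\Big(\alpha_\ell F^\ell[z]-W_\ell F^\ell[u-K\phi_n]-\beta_\ell t^{\ell-1}e^{-t}\Big). \tag{20}
$$

Since $z=Hy$, the residual equals $R\psi_n$, where $R$ is a constant matrix determined by the candidate and

$$
\psi_n=(\phi_{2n},\,e^{-t},\,\dots,\,t^{n-1}e^{-t}).
$$

Define the information matrix by

$$
\dot\Omega_n=\psi_n\psi_n^\top,\qquad\Omega_n(0)=0 .
$$

A candidate is *valid at time $t$* if $R\Omega_n(t)=0$. Equivalently, its residual vanishes almost everywhere on $[0,t]$.

Let $(n_j,\mathcal B_j)_{j\ge1}$ now list all pairs formed by a level and an open ball of gains of that level with rational center and radius. Each pair is listed infinitely often. Replace (10) by

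$$
\dot k=(\|\zeta\|-k)_+,\qquad k(0)=\exp(1). \tag{21}
$$

During pass $j=\lfloor\sqrt{\ln k}\rfloor$, apply these rules.

1. At the start of the pass, select any valid candidate of level $n_j$ with $K\in\mathcal B_j$, and apply $u=K\phi_{n_j}$.
2. At each integer time, keep the candidate if it is still valid. Otherwise select again as in rule 1.
3. If no candidate can be selected, raise $k$ to $e^{(j+1)^2}$, which starts the next pass.

Each selection amounts to solving finitely many polynomial equations and inequalities.

**Theorem 2.** *Let Assumption 2 hold, with $d$ bounded and $w=0$. Under the composite design, the controller switches finitely many times, $x$ and $u$ are bounded, and $z$ decays exponentially. The rate and the constant of this decay may depend on the trajectory.*

*Proof.* Apply Lemma 1 to the controller in Assumption 2. Both $T_1$ and the Laplace transform of $z^*$ are stable, strictly proper and rational. For large $n$ they have a common monic Hurwitz denominator $\pi$ of degree $n$.

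Multiply (6) by $\pi(s)/(s+1)^n$ and expand in powers of $F$. This gives $\alpha_\ell,W_\ell,\beta_\ell$ for which (20) vanishes with $K=K^*$. Hence $K^*$ belongs to a candidate that is valid at all times, whatever input is applied.

Step 1 of the previous proof still holds, since upward jumps of $k$ preserve (13). Choose $j\ge\max\{3c_2,c_3\}$ such that $n_j=n$, the ball $\mathcal B_j$ contains $K^*$, and its diameter is at most $\lambda/(2c)$.

Suppose pass $j$ starts, at time $t_0$ and with $k_0=e^{j^2}$. Rule 3 never applies during it. Every $K\in\mathcal B_j$ satisfies $\|K\|\le\kappa$ and, by (4) and (5), gives $\dot\mu\le-\frac\lambda2(\mu-1)$. So (18) holds throughout the pass, and (21) gives

$$
k\le(1+c_3)k_0<e^{(j+1)^2}.
$$

Thus pass $j$ never ends, and at most $j$ passes occur.

Within a pass of level $n'$, suppose a candidate selected at $t$ is rejected at $t'$. Then $R\Omega_{n'}(t)=0$ and $R\Omega_{n'}(t')\ne0$. The range of $\Omega_{n'}$ is nondecreasing in time, so its rank has increased. The total number of selections is therefore at most

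$$
\sum_{i\le j}\big(1+\dim\psi_{n_i}\big).
$$

The loop is linear between selections, so the solution is global. Boundedness follows as in Step 5.

The last candidate is valid at all later integer times, so its residual vanishes almost everywhere on $[0,\infty)$. Also, $u-K\phi_{n'}=0$ after the last selection, where $K$ and $n'$ are its gain and level. By (20), $z$ is then almost everywhere the response of a stable proper filter, $(s+1)^{n'}/\pi(s)$ with that candidate's $\pi$, to an exponentially decaying signal. Since $z$ is continuous by (6), it decays exponentially. ∎

The validity test is exact, and we claim no robustness to noise for this design.

### D. Comparison with Existing Adaptive Schemes

The universal stabilizers of [9], [10] end with gains on a piecewise smooth curve or in a countable set. The next result shows that such a search cannot replace (9). Consider the family

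$$
\dot x=-x+u-\theta^\top d,\qquad y=(x,d),\qquad z=x,\qquad\theta\in\mathbb R^q. \tag{22}
$$

Each member is stabilized and decoupled by $u=\theta^\top d$. Let $d$ be periodic and constant on unit intervals, alternating between zero and the successive basis vectors of $\mathbb R^q$.

**Proposition 1.** *Let $\mathcal S$ be a countable union of images of $\gamma$-Hölder maps from subsets of $\mathbb R^l$ into the gain spaces. Suppose that, for every $\theta$ in a set of positive Lebesgue measure, some input $u=K(t)\phi_n$ with $K(t)\to K_\infty\in\mathcal S$ keeps the signals of (22) bounded and gives $z\to0$. Then $\gamma\le l/q$.*

*Proof.* Put $f=-x+K_\infty\phi_n-\theta^\top d$, so that $\dot x-f\to0$. Since $x\to0$, the integrals of $f$ over subintervals of the unit intervals tend to zero uniformly. Between the jumps of $d$, the function $f$ is Lipschitz with a fixed constant. Hence $f\to0$.

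Let $K_\infty^d$ be the block of $K_\infty$ that multiplies the unfiltered $d$. When $d$ jumps from zero to the $i$th basis vector, $f$ jumps by the $i$th entry of $K_\infty^d-\theta^\top$. Therefore $K_\infty^d=\theta^\top$.

The successful values of $\theta$ thus lie in a linear projection of $\mathcal S$, which has Hausdorff dimension at most $l/\gamma$. Positive measure requires $l/\gamma\ge q$. ∎

For $q\ge2$, searches that settle on Lipschitz curves ($l=\gamma=1$) or in countable sets therefore fail for almost every $\theta$.

## IV. Application to Longitudinal Platooning

Consider a leader, indexed by $0$, and finitely many followers, with

$$
\dot s_i=v_i,\qquad\dot v_i=a_i,\qquad a_i=P_i(s)u_i,\qquad e_i=s_{i-1}-s_i-hv_i ,
$$

where $h>0$ is the time headway. Each powertrain $P_i$ is unknown, rational, stable and strictly proper, with $P_i(0)\ne0$. It is minimally realized and has an arbitrary initial state. The model in [1] is $P_i=1/(\tau_is+1)$.

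Follower $i$ uses only $y=(e_i,u_{i-1})$, that is, its spacing error and the communicated input of its predecessor. It regulates $z=e_i$. No acceleration is measured.

**Corollary 1.** *Suppose that, for every follower,*

$$
Q_i(s)=\frac{P_{i-1}(s)}{(1+hs)P_i(s)}\quad\text{is stable and proper}. \tag{23}
$$

*Let $u_0$ be bounded, and let every follower run (9)–(10) with $\varepsilon=0$ on noise-free measurements. Then all inputs, accelerations and relative velocities are bounded, and $e_i\to0$. Moreover, for every constant $\bar v$,*

$$
\limsup_{t\to\infty}|v_i(t)-\bar v|\le\limsup_{t\to\infty}|v_{i-1}(t)-\bar v|. \tag{24}
$$

*The same holds under the composite design, with $e_i$ decaying exponentially.*

*Proof.* We use induction on $i$, assuming that $d=u_{i-1}$ is bounded. Take as state $e_i$, the relative velocity $v_{i-1}-v_i$ and the two powertrain states. This is a plant of the form (1), with transfer relation

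$$
e_i=\frac{P_{i-1}d-(1+hs)P_iu_i}{s^2}.
$$

Its only modes outside the open left half-plane are two at the origin. Both appear in the transfer function from $u_i$ to $e_i$, since $P_i(0)\ne0$. So some LTI feedback from $e_i$ is stabilizing.

Adding the feedforward $Q_i[d]$ preserves stability and makes the transfer function from $d$ to $e_i$ zero. By Remark 1, Theorems 1 and 2 apply. In particular $u_i$ is bounded, which continues the induction.

Finally, $\ddot e_i=a_{i-1}-a_i-h\dot a_i$ is bounded, so $\dot e_i\to0$ by Barbalat's lemma. The identity $h\dot v_i=-v_i+v_{i-1}-\dot e_i$ then gives (24). ∎

Condition (23) is also necessary for decoupling by a stabilizing LTI controller, because zero transfer to $e_i$ forces the transfer from $d$ to $u_i$ to be $Q_i$. It holds, for example, for minimum-phase powertrains of equal relative degree, whatever their orders, gains and signs.

Inequality (24) is an asymptotic form of string stability. It says nothing about collisions or amplification during adaptation.

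## V. Conclusions

For finite-dimensional LTI plants with a measured regulated output, bounded disturbances and noise-free measurements, one adaptive law asymptotically achieves every decoupling that a stabilizing LTI controller can achieve. It needs no model, order bound or excitation, even though correct estimation of the plant is impossible in this class. A dead zone gives robustness to sensor noise, and a composite variant gives exponential convergence in the noise-free case.

Like earlier universal controllers, both designs may try destabilizing gains. Their transients can be very large, and they are not proposed for direct use on a vehicle. The limiting gain also need not decouple disturbances that never occurred. It remains open how much prior knowledge is needed to obtain exact decoupling together with acceptable transients.

## References

[1] Q. Wen, S. Baldi, J. Wang, W. Yu, and D. Liu, "Correct online estimation of the powertrain time constants in adaptive vehicular platooning," arXiv:2608.06835, 2026.

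[2] P. Wijnbergen and B. Besselink, "Existence of decentralized controllers for vehicle platoons: On the role of spacing policies and available measurements," *Syst. Control Lett.*, 2020.

[3] J. C. Willems and C. Commault, "Disturbance decoupling by measurement feedback with stability or pole placement," *SIAM J. Control Optim.*, 1981.

[4] D. Liu, B. Besselink, S. Baldi, W. Yu, and H. L. Trentelman, "An adaptive disturbance decoupling perspective to longitudinal platooning," *IEEE Control Syst. Lett.*, 2022.

[5] Q. Wen, D. Liu, J. Wang, and S. Baldi, "An adaptive longitudinal platooning design based on concurrent learning," arXiv:2608.06840, 2026.

[6] P. A. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[7] R. Marino and P. Tomei, "Output regulation for linear minimum phase systems with unknown order exosystem," *IEEE Trans. Autom. Control*, 2007.

[8] F. Celi and F. Pasqualetti, "Data-driven meets geometric control: Zero dynamics, subspace stabilization, and malicious attacks," *IEEE Control Syst. Lett.*, 2022.

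[9] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, 1985.

[10] D. E. Miller and E. J. Davison, "An adaptive controller which provides Lyapunov stability," *IEEE Trans. Autom. Control*, 1989.

[11] D. E. Miller and E. J. Davison, "An adaptive tracking problem," *Int. J. Adapt. Control Signal Process.*, 1992.

[12] V. F. Sokolov, "Adaptive suboptimal control of a linear system with bounded disturbances," *Syst. Control Lett.*, 1985.

[13] A. Ilchmann and E. P. Ryan, "Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise," *Automatica*, 1994.

[14] I. Tyukin, E. Steur, H. Nijmeijer, and C. van Leeuwen, "Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters," *Automatica*, 2013.

[15] I. Tyukin, E. Steur, H. Nijmeijer, and C. van Leeuwen, "Nonuniform small-gain theorems for systems with unstable invariant sets," *SIAM J. Control Optim.*, 2008.

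[16] R. G. Strongin and Y. D. Sergeyev, *Global Optimization with Non-Convex Constraints*. Kluwer, 2000.

[17] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Autom. Control*, 1997.

[18] I. Karafyllis, M. Kontorinaki, and M. Krstic, "Adaptive control by regulation-triggered batch least squares," *IEEE Trans. Autom. Control*, 2020.

[19] E. J. Davison, "The robust control of a servomechanism problem for linear time-invariant multivariable systems," *IEEE Trans. Autom. Control*, 1976.

[20] S. C. Milne, "Peano curves and smoothness of functions," *Adv. Math.*, 1980.
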